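\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{DEF}{Definition}
\newtheorem{OBS}{Observation}
\newtheorem{THE}{Theorem}
\newtheorem{LEM}{Lemma}

\newcommand{\Lg}{\mathcal{L}}
\newcommand{\Pw}{\mathcal{P}}
\newcommand{\mb}[1]{\mathbb{#1}}
\newcommand{\Snd}{\mathsf{Snd}}
\newcommand{\Adq}{\mathsf{Adq}}
\newcommand{\Ubp}{\mathsf{Ubp}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\bP}{\mathbf{\Pi}}
\newcommand{\rs}{{\upharpoonright}}

\begin{document}

\title{\textbf{Limits of choice revision on belief bases\\ with infinite inputs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\footnotesize
\noindent
Zhang (2018) gave representation theorems for choice contraction and internal choice revision on belief bases with finite inputs, and left infinite inputs open. We determine how far these theorems extend with their postulates unchanged, for consistent bases in classical propositional logic with countably many variables. The bases on which they hold for all inputs form a $\bP^1_2$-complete set, so no $\bS^1_2$ condition describes them. The bases on which the direction from construction to postulates holds for all inputs form a complete $\bS^1_1$-inductive set. For a single input we prove a trichotomy: the theorems hold on all consistent bases, on a $\bS^1_1$-complete set of them, or on a $\bP^1_2$-complete set. Finally, we construct a decidable base on which both theorems hold for all inputs, although no outcome that the postulates permit for revising it by the set of all variables is hyperarithmetical.
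\end{abstract}

\section{Introduction}

In \textit{choice revision} an agent is offered a set of sentences and has to accept at least one of them. In \textit{choice contraction} she has to give up at least one. The study of these operations goes back to \citet{F88}, and \citet{FH94} axiomatized choice contraction on belief sets with arbitrary inputs, using the partial meet method of \citet{AGM85}.

\citet{Z18} constructs two choice revisions on \textit{belief bases}, which need not be logically closed. The external one expands and then contracts, and its representation theorem is stated for all inputs. The internal one begins with a choice contraction. The representation theorems for that contraction and for internal choice revision (Theorems 2 and 4 there) cover only finite inputs. The obstacle is that the \textit{upper bound property} can fail: a subset of the base that does not imply all of the input need not extend to a maximal such subset. Zhang's example is the base $\{p_1, p_1\wedge p_2,\ldots\}$ with the input $\{p_1,p_2,\ldots\}$. The extension of the two theorems is left as future work.

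Without changing the postulates, one can try to admit more inputs on all bases, or all inputs on more bases. We find the limits of both attempts. We work throughout with consistent bases and classical propositional logic, and prove the following.

\begin{enumerate}
\item The bases on which the two theorems hold for all inputs form a $\bP^1_2$-complete set, and so do the bases that have the upper bound property for all inputs (Theorem \ref{T:adq}). The two sets differ (Example 2). Hence no $\bS^1_2$ condition marks out the range of the theorems. This excludes closure under connectives, chain conditions, and the existence of a ranking of the sentences with any given Borel properties.
\item Fix a contraction input $A$. The representation theorem holds for $A$ on all consistent bases if $A$ is finitely axiomatizable. It holds on a $\bS^1_1$-complete set of bases if $A$ is consistent and complete, and on a $\bP^1_2$-complete set in every other case. The dual statement holds for revision (Theorem \ref{T:tri}).
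\item The bases on which the constructed operators satisfy the postulates for all inputs are characterized by a transfinite closure process. They form a complete $\bS^1_1$-inductive set (Theorem \ref{T:snd}).
\item There is a decidable base with the upper bound property for all inputs such that no outcome permitted by the postulates for its revision by $\{p_0,p_1,\ldots\}$ is hyperarithmetical (Theorem \ref{T:hyp}). For finite inputs, and for external choice revision, a decidable base always has a decidable outcome.
\end{enumerate}

As far as we know, the published knowledge about infinite inputs to these two constructions consists of the result for belief sets, Zhang's example, and Zhang's observation that the upper bound property holds for inputs that are finite up to equivalence. \citet{Z19} treats choice revision on belief sets and also lists infinite inputs as an open direction. Later work includes the thesis of \citet{R21} on non-prioritized multiple revision, the analysis of Zhang's partial expansion by \citet{GRR26}, and a worlds semantics covering multiple change on belief sets \citep{GMR26}.

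The closest computability result in belief change is that of \citet{KR24}. They show that linear temporal logic and related logics have uncomputable AGM contractions, and they construct computable ones for linear temporal logic. In our example the logic is classical and \textit{every} permitted outcome is uncomputable. \citet{DM12} measure the strength of the existence of maximal subsets for properties of finite character, which is the kind of property that finite inputs give. An earlier natural example of a complete $\bS^1_1$-inductive set is the set of quasi-bounded trees \citep{SR06}.

Our method starts from the correspondence between remainders and possible worlds \citep{G88}. An input becomes an open set of worlds, and a base becomes an ordering of the worlds, as in the duality of \citet{P70}. The main step is the construction of orderings whose maximal points can be controlled in all open sets at once.

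Section \ref{S:pre} fixes notation and recalls Zhang's theorems. Section \ref{S:tools} translates them into conditions on orderings and shows how to obtain bases from orderings. Section \ref{S:range} gives the three classifications, and Section \ref{S:comp} deals with computability. Section \ref{S:con} concludes. The new theorems are proved in the appendix.

\section{Preliminaries}\label{S:pre}

The language $\Lg$ is built from the variables $p_0,p_1,\ldots$ with the usual connectives, and consequence is classical. A base is any subset of $\Lg$. We write $X\Vdash A$ if $X$ implies every element of $A$.

The choice remainder set $K\angle A$ consists of the maximal $X\subseteq K$ with $X\nVdash A$. The set $K\Join A$ consists of all $X$ with $K\subseteq X\subseteq K\cup A$ and $X\cap A\neq\emptyset$. For $A\neq\emptyset$, the negation set $n(A)$ consists of the non-empty finite disjunctions of negated elements of $A$, and $n(\emptyset)=\{\top\}$. A selection function $\gamma$ satisfies $\emptyset\neq\gamma(K,\mb{Y})\subseteq\mb{Y}$ for $\mb{Y}\neq\emptyset$, and $\gamma(K,\emptyset)=\{K\}$.

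\begin{DEF}[\citealp{FH94,Z18}]$\,$
\begin{enumerate}
\item A choice contraction is an operator $K\div A=\bigcap\gamma(K,K\angle A)$, where $\gamma$ is a selection function.
\item A partial expansion is an operator $K\dotplus A=\bigcup\gamma(K,K\Join A)$, where $\gamma$ is a selection function. It preserves consistency if $K\dotplus A$ is consistent whenever some element of $K\Join A$ is.
\item An internal choice revision is an operator $K*A=(K\div n(A))\dotplus A$, where $\div$ is a choice contraction and $\dotplus$ is a partial expansion that preserves consistency.
\end{enumerate}
\end{DEF}

The two theorems under study are the following.\footnote{We correct misprints in the contraction postulates and leave aside the variants for unified selection functions. \citet{GRR26} point out that some of Zhang's postulates for partial expansion are incompatible. No postulate for partial expansion is used here.}

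\begin{THE}[{\citealp[Theorems 2 and 4]{Z18}}]\label{T:zhang}$\,$
\begin{enumerate}
\item An operator with finite inputs is a choice contraction iff it satisfies:
\begin{enumerate}
\item[] $K\div A\subseteq K$ (\textbf{$\div$-inclusion}).
\item[] If $\emptyset\nVdash A$, then $K\div A\nVdash A$ (\textbf{$\div$-success}).
\item[] If $X\Vdash A$ and $X\Vdash B$ are equivalent for all $X\subseteq K$, then $K\div A=K\div B$ (\textbf{$\div$-uniformity}).
\item[] For each $\varphi\in K\setminus(K\div A)$ there is $X$ with $K\div A\subseteq X\subseteq K$, $X\nVdash A$ and $X\cup\{\varphi\}\Vdash A$ (\textbf{$\div$-relevance}).
\end{enumerate}
\item An operator on consistent bases with finite inputs is an internal choice revision iff it satisfies:
\begin{enumerate}
\item[] $K*A\subseteq K\cup A$ (\textbf{$*$-inclusion}).
\item[] If $A\neq\emptyset$, then $A\cap(K*A)\neq\emptyset$ (\textbf{$*$-success}).
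\item[] If $A$ is empty or has a consistent element, then $K*A$ is consistent (\textbf{$*$-consistency}).
\item[] If $A\cap K\neq\emptyset$ and $A\subseteq B\subseteq A\cup K$, then $K*A=K*B$ (\textbf{$*$-coincidence}).
\item[] If the subsets of $K$ consistent with some element of $A$ are those consistent with some element of $B$, then $K\cap(K*A)=K\cap(K*B)$ (\textbf{$*$-uniformity}).
\item[] For each $\varphi\in K\setminus(K*A)$ there is $X$ with $K\cap(K*A)\subseteq X\subseteq K$ such that $X$ is consistent with some element of $A$ and $X\cup\{\varphi\}$ with none (\textbf{$*$-relevance}).
\item[] $K*A=(K\cap(K*A))*A$ (\textbf{$*$-iteration}).
\end{enumerate}
\end{enumerate}
\end{THE}

We ask about one base at a time. The postulate $*$-iteration is the only one that mentions a second base. It prescribes the value at the pair $(K\cap(K*A),A)$ and places no condition on the function $A\mapsto K*A$. By the revision postulates we therefore mean the other six.

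\begin{DEF}\label{D:adq}
Let $K$ be consistent, and let $\mb{A}$ be either $\Pw(\Lg)$ or a set containing a single input. A function $\mb{A}\to\Pw(\Lg)$ is \emph{constructible} if it is obtained from a choice contraction (respectively, an internal choice revision) by fixing the base $K$ and restricting the inputs to $\mb{A}$. The corresponding postulates are \emph{sound} on $K$ for $\mb{A}$ if all constructible functions satisfy them. They are \emph{adequate} on $K$ for $\mb{A}$ if exactly the constructible functions satisfy them.
\end{DEF}

We identify $\Pw(\Lg)$ and $\Pw(\omega)$ with the Cantor space $2^\omega$, and use the classes $\bS^1_1$ (analytic), $\bP^1_1$, $\bS^1_2$ and $\bP^1_2$ as in \citet{K95}. A set is \textit{complete} for a class if it belongs to the class and every subset of $2^\omega$ in the class is a continuous preimage of it. A $\bP^1_2$-complete set is not $\bS^1_2$. We write $x\rs i$ for the first $i$ symbols of $x$.

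For every analytic $P\subseteq 2^\omega\times 2^\omega$ there is a set $R$ of triples of binary strings such that
\begin{equation}\label{NF}
(x,y)\in P\iff \exists z\in 2^\omega\ \big[(x\rs i,y\rs i,z\rs i)\in R\text{ for infinitely many }i\big].
\end{equation}
To see this, write $P$ as the projection of the branches of a tree on $2\times2\times\omega$, and code $a\in\omega^\omega$ by $z=0^{a_0}10^{a_1}1\cdots$.

Let $\Phi_x:\Pw(\omega)\to\Pw(\omega)$ be monotone for each $x\in2^\omega$, and let the relation $m\in\Phi_x(S)$ be analytic in $(m,x,S)$. A set $S$ is \textit{$\Phi_x$-closed} if $\Phi_x(S)\subseteq S$. The sets of the form $\{x\mid 0\text{ is in the least $\Phi_x$-closed set}\}$ are called \textit{$\bS^1_1$-inductive}. They include all $\bS^1_1$ and $\bP^1_1$ sets, and each of them is both $\bS^1_2$ and $\bP^1_2$ \citep[see][Section 7C]{M09}.

\section{Tools for the lower bounds}\label{S:tools}

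\subsection{Inputs as open sets}

Let $\Omega=2^\omega$ be the space of valuations, which we call worlds, and let $[X]$ be the set of models of $X$. The clopen subsets of $\Omega$ are the sets $[\varphi]$. The \textit{region} of a contraction input $A$ is $\Omega\setminus[A]$. The region of a revision input $A$ is $\bigcup_{\alpha\in A}[\alpha]=\Omega\setminus[n(A)]$. In both cases the regions are exactly the open sets.

\begin{DEF}
Let $K$ be a base and $U$ a region.
\begin{enumerate}
\item A set $X$ is \emph{compatible} with $U$ if $[X]\cap U\neq\emptyset$. We write $U\sim U'$ if the same subsets of $K$ are compatible with $U$ and with $U'$.
\item A \emph{remainder} for $U$ is a maximal subset of $K$ compatible with $U$. A \emph{partial meet} for $U$ is the intersection of a non-empty family of remainders.
\item $M\subseteq K$ is \emph{admissible} for $U$ if it is compatible with $U$ and each $\varphi\in K\setminus M$ has a \emph{witness}: a set $X$ with $M\subseteq X\subseteq K$ such that $X$ is compatible with $U$ and $X\cup\{\varphi\}$ is not.
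\item $K$ has the \emph{upper bound property} for $U$ if each of its subsets compatible with $U$ is included in a remainder for $U$.
\end{enumerate}
\end{DEF}

Put $K_w=\{\varphi\in K\mid w\models\varphi\}$. Write $w\preceq v$ if $K_w\subseteq K_v$, and $w\prec v$ if the inclusion is proper. A world $w\in U$ is \textit{maximal} in $U$ if there is no $v\in U$ with $w\prec v$. The subsets of $K$ compatible with $U$ are the subsets of the sets $K_w$ with $w\in U$. So the remainders are the sets $K_w$ with $w$ maximal in $U$. The upper bound property says that for every $w\in U$ some $v\succeq w$ is maximal in $U$.

\begin{OBS}\label{O:crit}
Let $K$ and $\mb{A}$ be as in Definition \ref{D:adq}, and let $\mb{U}$ be the set of non-empty regions of inputs in $\mb{A}$. Consider these conditions:
\begin{enumerate}
\item[(a)] Every $U\in\mb{U}$ has a remainder.
\item[(b)] Every set admissible for some $U\in\mb{U}$ is a partial meet for $U$.
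\item[(c)] If $U,U'\in\mb{U}$ have the same remainders, and at least two of them, then $U\sim U'$.
\end{enumerate}
For both contraction and revision, the postulates are sound on $K$ for $\mb{A}$ iff (a) holds, and adequate iff (a), (b) and (c) hold. All three conditions hold if $K$ has the upper bound property for every $U\in\mb{U}$.
\end{OBS}

\begin{proof}[Proof for Observation \ref{O:crit}:]
Call $r:\mb{A}\to\Pw(K)$ \textit{rational} if $r(A)$ depends only on the $\sim$-class of the region of $A$, equals $K$ when the region is empty, and is admissible otherwise. Call $r$ \textit{selective} if $r(A)$ depends only on the set of remainders, equals $K$ when there are none, and is a partial meet otherwise.

Regions related by $\sim$ have the same remainders and admissible sets, and partial meets are admissible. So under (a) every selective function is rational. If (a) fails at $U$, then $K$ is not compatible with $U$, and no selective function is rational.

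Assume (a). If (b) and (c) hold, every rational function is selective, since a region with a single remainder has a single partial meet. If (b) fails, take the function that intersects all remainders, and change its value on one $\sim$-class to an admissible set that is not a partial meet. If (c) fails, change its values on the classes of $U$ and $U'$ to two different remainders. Either change gives a rational function that is not selective.

For contraction this proves the two equivalences, since there ``rational'' means satisfying the postulates and ``selective'' means constructible. For revision, put $r_*(A)=K\cap(K*A)$. Call $*$ \textit{regular} if it satisfies $*$-inclusion, $*$-success, $*$-consistency and $*$-coincidence. If (a) fails at the region of $A$, each constructible $K*A$ includes $K$ and an element of $A$, and so violates $*$-consistency. If (a) holds, the equivalences follow from three facts.

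(i) \textit{$*$ satisfies the postulates iff it is regular and $r_*$ is rational.} For a non-empty region, $*$-success and $*$-consistency make $r_*(A)$ compatible with it. The remaining requirements on a rational function are $*$-uniformity and $*$-relevance.

(ii) \textit{$*$ is constructible iff it is regular and $r_*$ is selective.} Let $*$ be constructed from $\div$ and $\dotplus$. Then $r_*(A)=K\div n(A)$. This is clear if $A\cap K=\emptyset$; otherwise $K$ is compatible with the region of $A$ and both sides are $K$. So $r_*$ is selective. Inclusion and success are immediate. Consistency holds because, by (a), $r_*(A)\Join A$ has a consistent element whenever the region is non-empty. Under the hypothesis of coincidence, both contractions yield $K$, and $K\Join A=K\Join B$.

Conversely, let $*$ be regular and $r_*$ selective. Then $r_*(A)=K\div n(A)$ for some choice contraction. For non-empty $A\in\mb{A}$ we have $K*A\in r_*(A)\Join A$, and we put $\gamma(r_*(A),r_*(A)\Join A)=\{K*A\}$. To see that this is well defined, let $r_*(A)=r_*(B)=L$ and $L\Join A=L\Join B$. The largest element of this family is $L\cup A=L\cup B$. If $L$ is not in the family, it is disjoint from $A$ and $B$, so $A=B$. Otherwise $L$ meets both $A$ and $B$. Then $L=K$, and coincidence gives $K*A=K*(A\cup B)=K*B$.

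At all other arguments with a non-empty family, let $\gamma$ select one element, consistent if possible. The resulting expansion preserves consistency, by $*$-consistency. Together with $\div$ it yields $*$; for $A=\emptyset$ both give $K$.

(iii) \textit{Every rational $r$ is $r_*$ for some regular $*$.} If $A$ is empty or meets $K$, then $r(A)=K$, and we put $K*A=K$. Otherwise put $K*A=r(A)\cup\{\alpha\}$, where $\alpha\in A$ is chosen consistent with $r(A)$ if the region is non-empty.

Finally, assume the upper bound property. Extending $\emptyset$ to a remainder gives (a). Extending an admissible set and its witnesses gives (b). The compatible sets are the subsets of the remainders, which gives (c).
\end{proof}

Contraction and revision thus lead to the same classes of bases.

\begin{DEF}
$\Snd$ and $\Adq$ are the sets of consistent bases on which the postulates are sound, respectively adequate, for all inputs. $\Ubp$ is the set of consistent bases with the upper bound property for all regions. $\Adq(U)$ is the set of consistent bases on which the postulates are adequate for a single input with region $U$.
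\end{DEF}

By Observation \ref{O:crit}, $\Ubp\subseteq\Adq\subseteq\Snd$ and $\Adq\subseteq\Adq(U)$. Every base has the upper bound property for every clopen region, by compactness and Zorn's lemma \citep{AM81}. The next observation gives two ways of using this for other regions.

\begin{OBS}\label{O:pos}
Let $K$ be consistent.
\begin{enumerate}
\item If there is no infinite chain $X_0\subsetneq X_1\subsetneq\cdots$ in which each $X_i$ is a remainder for some clopen region, then $K\in\Ubp$.
\item If $K$ has the upper bound property for $U\cap[\neg\varphi]$ for each $\varphi\in K$, then every set admissible for $U$ is a partial meet for $U$.
\end{enumerate}
\end{OBS}

\begin{proof}[Proof for Observation \ref{O:pos}:]
\textit{1.} A set compatible with $U$ is compatible with a clopen subset of $U$, and extends to a remainder $X_0$ for that subset. If $X_0$ is not a remainder for $U$, repeat the step with a proper extension of $X_0$ compatible with $U$. By hypothesis the process stops.

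\textit{2.} Let $M$ be admissible. If $M=K$, it is a remainder. Otherwise let $X$ be a witness for $\varphi\in K\setminus M$. A superset of $X$ is compatible with $U$ iff it is compatible with $U\cap[\neg\varphi]$. So $X$ extends to a remainder for $U$, and this remainder omits $\varphi$. The intersection of these remainders, as $\varphi$ varies, is $M$.
\end{proof}

The first part already extends Theorem \ref{T:zhang} to all inputs on some infinite bases that are not belief sets. For example, if $K$ is a consistent set of literals, a remainder for $[\alpha]$ omits only literals whose variables occur in $\alpha$, so $K\in\Ubp$.

\subsection{Bases from layered orders}

Let $C$ be homeomorphic to $2^\omega$ and let $Y=\omega\times C$. The points of $Y_k=\{k\}\times C$ have \textit{level} $k$. An open subset of $\Omega$ that is not closed is a disjoint union of infinitely many non-empty clopen sets, so it is homeomorphic to $Y$.

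\begin{DEF}
A \emph{layered order} is a transitive relation $<$ on $Y$, closed in $Y\times Y$, such that $u<v$ implies that $u$ has a lower level than $v$. Its reflexive closure is written $\le$, and $\mb{D}$ is the family of compact open subsets of $Y$ that are downward closed. A family $(<_x)_{x\in2^\omega}$ of layered orders is \emph{closed} if $\{(x,u,v)\mid u<_xv\}$ is closed.
\end{DEF}

\begin{OBS}\label{O:lay}$\,$
\begin{enumerate}
\item In a layered order, $u\le v$ iff every $D\in\mb{D}$ containing $v$ contains $u$.
\item For a closed family and a compact open $D\subseteq Y$, the set $\{x\mid D\in\mb{D}_x\}$ is open.
\end{enumerate}
\end{OBS}

\begin{proof}[Proof for Observation \ref{O:lay}:]
\textit{1.} One direction is trivial. Let $u\not\le v$ and $v\in Y_k$. The set $T=\{t\mid u\le t\}$ is closed and omits $v$. Choose a clopen $N_k\subseteq Y_k$ that contains $v$ and misses $T$. Suppose that $N_k,\ldots,N_{i+1}$ have been chosen. The points of $Y_i$ that lie below a point of their union form a compact set, which misses $T$ by transitivity. Enlarge it to a clopen $N_i\subseteq Y_i$ that misses $T$. Then $N_0\cup\cdots\cup N_k$ is in $\mb{D}$ and contains $v$ but not $u$.

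\textit{2.} Let $D\subseteq Y'=Y_0\cup\cdots\cup Y_k$. The set of $x$ with $D\notin\mb{D}_x$ is the projection of the compact set $\{(x,u,v)\mid u\in Y'\setminus D,\ v\in D,\ u<_xv\}$.
\end{proof}

Let $\mb{S}$ be a family of clopen subsets of $\Omega$. We call $K$ a \textit{base for} $\mb{S}$ if $\{[\neg\varphi]\mid\varphi\in K\}=\mb{S}$. In that case $w\preceq v$ iff every member of $\mb{S}$ containing $v$ contains $w$.

Identify $Y$ with an open subset of $\Omega$, so that the members of $\mb{D}$ are clopen in $\Omega$. A base for $\mb{D}$ is said to \textit{realize} the layered order. Its models are the worlds outside $Y$, so it is consistent. By Observation \ref{O:lay}, $\preceq$ agrees with $\le$ on $Y$. For a region not included in $Y$, the base itself is the only remainder and the upper bound property is trivial.

We choose these bases by the padding device of \citet{C53}.

\begin{OBS}\label{O:pad}
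If $\{x\mid S\in\mb{S}_x\}$ is open for every clopen $S$, there is a continuous map $x\mapsto K_x$ such that $K_x$ is a base for $\mb{S}_x$. If $\mb{S}$ is computably enumerable, there is a decidable base for $\mb{S}$.
\end{OBS}

\begin{proof}[Proof for Observation \ref{O:pad}:]
In a fixed effective enumeration of $\Lg$ without repetitions, let $\delta_{S,n}$ be the $n$-th sentence $\delta$ with $[\neg\delta]=S$. Put $\delta_{S,n}\in K_x$ iff $S\in\mb{S}_{x'}$ for all $x'$ with $x'\rs n=x\rs n$. For the second claim, put $\delta_{S,n}\in K$ iff $S$ is enumerated within $n$ steps.
\end{proof}

\section{The range of the representation theorems}\label{S:range}

In Zhang's example there is no remainder, so soundness fails. The next two examples show that the existence of a remainder is not sufficient for adequacy, and that the upper bound property is not necessary.

\begin{enumerate}
\item[] \textbf{Example 1:} Let $\chi_n=p_1\wedge\cdots\wedge p_n$, and revise $K=\{p_0,\chi_1,\chi_2,\ldots\}$ by $A=\{p_0\wedge\neg p_1\}\cup\{\neg p_0\wedge\neg p_n\mid n\ge1\}$. The compatible subsets are $\{p_0\}$ and the finite sets of sentences $\chi_n$. So $\{p_0\}$ is the only remainder, and every internal choice revision retains $p_0$. But $\emptyset$ is admissible, with witness $\{\chi_1\}$ for $p_0$ and witness $\{p_0\}$ for each $\chi_n$. The postulates are sound for this input and not adequate.

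\item[] \textbf{Example 2:} Let $C=2^\omega$ and $t_k=(k,0^\omega)$. Put $(k,\xi)<v$ iff $v=t_m$ for some $m>k$ such that $\xi$ has at most $m$ ones. Let $K$ realize this layered order. No maximal point of $Y$ lies above $t_0$, so $K\notin\Ubp$.

We check that $K\in\Adq$. Call $(k,\xi)$ thin if $\xi$ has finitely many ones. The other points are maximal in $Y$ and dense in it, which gives (a). Each $[\neg\varphi]$ with $\varphi\in K$ meets only finitely many levels, so Observation \ref{O:pos}(2) gives (b). For (c), let $U\subseteq Y$ be a non-empty region. If $U$ contains infinitely many $t_m$, no thin point is maximal in $U$, and the downward closure of $U$ consists of its maximal points and all thin points. If $U$ contains only finitely many $t_m$, a thin point of $U$ with sufficiently many ones is maximal in $U$, and the upper bound property holds for $U$. So the maximal points of $U$ determine which case obtains, and hence determine the downward closure of $U$ and its $\sim$-class. Since $w\mapsto K_w$ is injective on $Y$, this gives (c).
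\end{enumerate}

\subsection{Adequacy}

Adequacy for all inputs is, by Observation \ref{O:crit}, a $\bP^1_2$ condition. Our main result is that it cannot be expressed at a lower level, even for bases on which the postulates are known to be sound.

\begin{THE}[Lower bound for adequacy]\label{T:adq}$\,$
\begin{enumerate}
\item Let $U$ be a region that is not closed and omits at least two worlds. For every $\bP^1_2$ set $Q\subseteq2^\omega$ there is a continuous map $x\mapsto K_x$ into $\Snd$ such that $K_x\in\Ubp$ if $x\in Q$, and $K_x\notin\Adq(U)$ if $x\notin Q$.
\item $\Adq$ and $\Ubp$ are $\bP^1_2$-complete.
\end{enumerate}
\end{THE}

Suppose that Theorem \ref{T:zhang} is extended to all inputs on some $\bS^1_2$ class $\mb{K}$ of consistent bases, such as the $\bP^1_1$ class of Observation \ref{O:pos}(1). Then $\mb{K}$ must miss a base in $\Ubp$. Otherwise every $\bP^1_2$ set would have the form $\{x\mid K_x\in\mb{K}\}$ and would be $\bS^1_2$.

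The proof uses the following order.

\begin{DEF}[Restart order]\label{D:restart}
Let $R$ be a set of pairs of binary strings. For $y\in2^\omega$ put
\[G_y=\{z\in2^\omega\mid (y\rs i,z\rs i)\in R\text{ for infinitely many }i\}.\]
Let $C=2^\omega\times\{0,1,\#\}^\omega$, and let $u=(k,y,\xi)$ be a point of $Y=\omega\times C$. We call $y$ the \emph{parameter} of $u$, and write $b(u)\le\infty$ for the number of occurrences of $\#$ in $\xi$. If $b(u)$ is finite, the \emph{tail} of $u$ is the part of $\xi$ after the last $\#$, or all of $\xi$ if there is none.

A number $i$ is a \emph{hit} of $u$ if $\xi\rs i$ has at most $k$ occurrences of $\#$ and its longest $\#$-free final segment $t$ satisfies $(y\rs|t|,t)\in R$. Let $h(u)\le\infty$ be the number of hits. For $u'=(k',y',\xi')$ put
\[u<u'\iff y=y',\quad h(u)\le k'\quad\text{and}\quad k+b(u')<k'.\]
\end{DEF}

The tail of a maximal point certifies that $G_y\neq\emptyset$. An open set constrains only a finite initial segment of $\xi$, and the symbol $\#$ allows a certificate to start afresh after that segment. The number of restarts is bounded by the distance between levels, which keeps the order closed. After two upward steps one restart is always left over. In this way a single certificate supplies maximal points in every open set that needs them.

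The same order classifies the individual inputs.

\begin{THE}[Trichotomy for a single input]\label{T:tri}
Let $U$ be a region.
\begin{enumerate}
\item If $U$ is clopen, then $\Adq(U)$ contains every consistent base.
\item If $U$ omits exactly one world, then $\Adq(U)$ is the set of consistent bases that have a remainder for $U$, and it is $\bS^1_1$-complete.
\item In all other cases, $\Adq(U)$ is $\bP^1_2$-complete.
\end{enumerate}
\end{THE}

For a contraction input $A$, the first case obtains iff $A$ is finitely axiomatizable, and the second iff $A$ is consistent and complete. For a revision input the same holds with $n(A)$ in place of $A$. Thus revision by $\{p_0,p_1,p_2,\ldots\}$ falls under the second case, and revision by $\{p_1,p_2,\ldots\}$ under the third.

\subsection{Soundness}

Soundness for all inputs also has the form ``for every input there is a remainder''. Here the quantifier over inputs can be replaced by an induction.

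\begin{DEF}
For $S\subseteq\Lg$, let $\Gamma_K(S)$ be the set of sentences $\varphi$ for which there is $X\subseteq K$ such that
\begin{enumerate}
\item $X\cup\{\varphi\}$ is consistent, and
\item for each $\chi\in K\setminus X$, every sentence consistent with $X\cup\{\chi\}$ is in $S$.
\end{enumerate}
Let $I_K$ be the least set closed under the monotone operator $\Gamma_K$.
\end{DEF}

\begin{THE}[Characterization and lower bound for soundness]\label{T:snd}$\,$
\begin{enumerate}
\item A consistent base $K$ is in $\Snd$ iff $I_K$ contains every consistent sentence.
\item $\Snd$ is a complete $\bS^1_1$-inductive set.
\end{enumerate}
\end{THE}

In particular, $\Snd$ is neither $\bS^1_1$ nor $\bP^1_1$. It is $\bS^1_2$, however, and $\Adq$ is not.

\section{Computing the outcome}\label{S:comp}

We now compare the two choice revisions of \citet{Z18}. An \textit{external} choice revision first forms $L=K\dotplus A$. It then returns $\bigcap\gamma(L,\mb{Y})$, where $\mb{Y}$ consists of the maximal subsets of $L$ that imply no element of $n(L\setminus K)$.

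We use two results of Kleene \citep[see][Chapter III]{S90}. There is a computable tree on $\omega$ that has an infinite branch but no hyperarithmetical one. Every non-empty arithmetical subset of $2^\omega$ has an element computable from Kleene's $\mathcal{O}$.

\begin{OBS}\label{O:comp}
Let $K$ be decidable and consistent.
\begin{enumerate}
\item For every $A$, some external choice revision of $K$ by $A$ has a decidable outcome. If the region of $A$ is clopen, so does some internal choice revision.
\item If $A$ is decidable and $K\angle n(A)\neq\emptyset$, some internal choice revision of $K$ by $A$ has an outcome computable from $\mathcal{O}$.
\end{enumerate}
\end{OBS}

\begin{proof}[Proof for Observation \ref{O:comp}:]
\textit{1.} Let $\alpha$ be consistent. Go through $K$ in order, keeping a sentence iff it is consistent with $\alpha$ and the sentences kept so far. This gives a decidable remainder $X_\alpha$ for $[\alpha]$. For external revision with $A\neq\emptyset$, let the expansion add a single $\alpha\in A$. The outcome is $K\cup\{\alpha\}$ if $\alpha$ is in $K$ or inconsistent, and can be chosen to be $X_\alpha\cup\{\alpha\}$ otherwise. For internal revision with region $[\alpha]\neq\emptyset$, add to $X_\alpha$ one element of $A$ consistent with it. In the remaining cases it suffices to add at most one sentence to $K$.

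\textit{2.} The set $K\angle n(A)$ is arithmetical. Take an element computable from $\mathcal{O}$ and add one element of $A$ consistent with it.
\end{proof}

The bound in the second part cannot be lowered to ``hyperarithmetical''. This is so even on a base to which Theorem \ref{T:zhang} extends in full, and for any operator that satisfies the postulates.

\begin{THE}[Lower bound for outcomes]\label{T:hyp}
There is a decidable $K\in\Ubp$ with the following properties.
\begin{enumerate}
\item For $A=\{p_0,p_1,\ldots\}$, no value of $K*A$ that satisfies $*$-success, $*$-consistency and $*$-relevance is hyperarithmetical.
\item For $A=\{\neg p_0,\neg p_1,\ldots\}$, no value of $K\div A$ that satisfies $\div$-inclusion, $\div$-success and $\div$-relevance is hyperarithmetical.
\end{enumerate}
\end{THE}

\section{Conclusions}\label{S:con}

We have located the limits of Zhang's two partial representation theorems for consistent bases in classical propositional logic. They hold for a given input on all such bases exactly when its region is clopen. They hold for all inputs on a set of bases that is strictly larger than the one given by the upper bound property, and this set is $\bP^1_2$-complete. The direction from construction to postulates holds for all inputs on a complete $\bS^1_1$-inductive set. The difference between internal and external choice revision also has a computational form. On a decidable base the external operation can always return a decidable set, while the internal one may have no hyperarithmetical outcome.

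Our classifications concern Zhang's postulates as they stand, and do not exclude a characterization by other postulates. The bases we construct contain sentences with unboundedly many variables. We do not know whether the lower bounds persist for bases of Horn clauses or of clauses of bounded length.

\section*{Appendix: proofs}

We begin with the properties of the restart order.

\begin{LEM}\label{L:restart}
The relation of Definition \ref{D:restart} is a layered order. Moreover:
\begin{enumerate}
\item A point $u=(k,y,\xi)$ is maximal in $Y$ iff $h(u)=\infty$, and this holds iff $b(u)\le k$ and the tail of $u$ is in $G_y$. Hence $Y$ has a maximal point with parameter $y$ iff $G_y\neq\emptyset$.
\item If $W\subseteq Y$ is open, $u\in W$ has parameter $y$, and $G_y\neq\emptyset$, then some $v\ge u$ is maximal in $W$.
\item For every analytic $P\subseteq2^\omega\times2^\omega$ there is a closed family $(<_x)$ of restart orders such that, in the order $<_x$, we have $G_y\neq\emptyset$ iff $(x,y)\in P$.
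\end{enumerate}
\end{LEM}

\begin{proof}[Proof for Lemma \ref{L:restart}:]
Clearly $u<u'$ implies $k<k'$. If $u<u'<u''$ have levels $k,k',k''$, then their parameters agree and
\begin{equation}\label{slack}
h(u)\le k'<k'',\qquad k+b(u'')+1\le k'+b(u'')<k''.
\end{equation}
So $<$ is transitive. A failure of $u<u'$ is established by the two levels, finitely many symbols of $u$ and $u'$, and finitely many elements of $R$. So $<$ is closed.

\textit{1.} If $h(u)=\infty$, nothing lies strictly above $u$. If $h(u)$ is finite, then $u<(k',y,0^\omega)$ for all large $k'$. If $b(u)>k$, there are only finitely many hits. If $b(u)\le k$ and $u$ has tail $z$, then, with finitely many exceptions, the hits correspond to the numbers $j$ with $(y\rs j,z\rs j)\in R$.

\textit{2.} Suppose not. Then there are $u',u''\in W$ with $u<u'<u''=(k'',y,\xi'')$. Take $z\in G_y$. Since $W$ is open, it contains
\[v=(k'',\,y,\,(\xi''\rs n)\,\#\,z)\]
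for some $n$. We have $b(v)\le b(u'')+1$, so (\ref{slack}) gives $u<v$ and $b(v)\le k''$. The tail of $v$ is $z$. By part 1, $v$ is maximal in $Y$ and hence in $W$, a contradiction.

\textit{3.} Take $R$ as in (\ref{NF}), and let $<_x$ be the restart order of $R_x=\{(s,t)\mid(x\rs|t|,s,t)\in R\}$. Membership of a pair in $R_x$ depends on finitely many symbols of $x$. So the argument for closedness applies to the whole family.
\end{proof}

\begin{proof}[Proof for Theorem \ref{T:adq}:]
\textit{1. The construction.} Write $Q=\{x\mid\forall y\ (x,y)\in P_0\}$ with $P_0\subseteq2^\omega\times2^\omega$ analytic. Let $(x,y)\in P$ iff $y$ has a $1$ at some odd position or $(x,y_0y_2y_4\cdots)\in P_0$. Then $P$ is analytic, $Q=\{x\mid\forall y\ (x,y)\in P\}$, and $\{y\mid(x,y)\in P\}$ is dense for every $x$. Let $(<_x)$ be the family given by Lemma \ref{L:restart}(3) for $P$.

Choose a world $a\notin U$ in the closure of $U$, and another world $c\notin U$. Choose a clopen set $H$ that contains $a$, omits $c$, and omits some world of $U$. Then $U\cap H$ is open and not closed, and we identify it with $Y$. Partition the non-empty open set $U\setminus H$ into finitely or infinitely many non-empty clopen sets $E_0,E_1,\ldots$. Fix a homeomorphism $g:E_0\to Y_0$. Let $\mb{S}_x$ consist of
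\[H,\qquad\text{the sets }E_j,\qquad\text{the sets }D\cup g^{-1}(D)\text{ for }D\in\mb{D}_x.\]
By Observations \ref{O:lay}(2) and \ref{O:pad}, there is a continuous map $x\mapsto K_x$ such that $K_x$ is a base for $\mb{S}_x$.

Fix $x$ and write $K=K_x$. The models of $K$ are the worlds outside $H\cup U$. One of them is $c$, so $K$ is consistent. We establish three claims.

(A) \textit{On $Y$, the relation $\preceq$ agrees with $\le_x$. If $u\in Y$ and $u\preceq v\in U$, then $v\in Y$.} The points of $Y$ lie in $H$ and in no $E_j$. So the first statement follows from Observation \ref{O:lay}(1). For the second, $v$ lies in no $E_j$, because $u$ lies in none.

(B) \textit{If $v\notin Y$ and $v\prec v'$, then $v'$ is a model of $K$.} If $v\notin E_0$, then $v$ lies in at most one member of $\mb{S}_x$, so $v'$ lies in none. Let $v\in E_0$. Then $v'$ lies neither in $H$ nor in any $E_j$ with $j\neq0$. If $v'\in E_0$, Observation \ref{O:lay}(1) gives $g(v)\le_xg(v')$. Both points have level $0$, so $v=v'$, contrary to $v\prec v'$. Hence $v'\notin H\cup U$.

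(C) \textit{Let $W$ be a region and $w\in W$. Suppose that $w\notin Y$, or that the parameter $y$ of $w$ satisfies $(x,y)\in P$. Then some $v\succeq w$ is maximal in $W$.} Suppose first that $w\preceq v$ for some $v\in W\setminus Y$. By (B), either $v$ is maximal in $W$, or $W$ contains a model of $K$, which is maximal and lies above $w$. If there is no such $v$, then $w\in Y$. Lemma \ref{L:restart}(2) and (A) give a point above $w$ that is maximal in $W\cap Y$. It is maximal in $W$, since no point of $W\setminus Y$ lies above $w$.

By the density noted above, every non-empty region contains a point $w$ as in (C). So $K\in\Snd$ by Observation \ref{O:crit}. If $x\in Q$, then (C) applies to every point of every region, so $K\in\Ubp$.

\textit{The case $x\notin Q$.} Choose $y$ with $(x,y)\notin P$, and put
\[u=(0,y,0^\omega),\qquad e=g^{-1}(u),\qquad M=K_u\cap K_e.\]
Each set $D\cup g^{-1}(D)$ contains both of $u$ and $e$ or neither. So $K_e\setminus K_u$ consists of the $\varphi\in K$ with $[\neg\varphi]=H$, and $K_u\setminus K_e$ consists of those with $[\neg\varphi]=E_0$.

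We show that $M$ is admissible for $U$. It is true at $u\in U$. Since $U$ contains no model of $K$, (B) shows that $K_e$ is a remainder for $U$. So $K_e$ is a witness for each $\varphi\in K\setminus K_e$. Any other $\varphi\in K\setminus M$ has $[\neg\varphi]=H$. By (A), all models of $K_u$ in $U$ lie in $Y\subseteq H$, so $K_u$ is a witness for $\varphi$.

Suppose that $M$ is a partial meet for $U$. Take $\eta\in K$ with $[\neg\eta]=H$. Since $\eta\notin M$, some $v$ maximal in $U$ has $M\subseteq K_v$ and $\eta\notin K_v$. Then $v\in U\cap H=Y$. In particular $v\notin E_0$, so $K_v$ also includes $K_u\setminus K_e$. Thus $u\preceq v$. By (A), $v$ is a maximal point of $Y$ with parameter $y$. Since $G_y=\emptyset$, this contradicts Lemma \ref{L:restart}(1). So condition (b) of Observation \ref{O:crit} fails, and $K\notin\Adq(U)$.

\medskip
\noindent\textit{2.} Since $\Ubp\subseteq\Adq\subseteq\Adq(U)$, part 1 shows that all three sets are $\bP^1_2$-hard. For the upper bound, represent regions by contraction inputs. The relations ``$K$ is consistent'', $X\nVdash A$ and $X\in K\angle A$ are Borel; for the last, maximality can be tested by adding one sentence at a time. So admissibility is analytic. Being a partial meet is analytic too: it means that $M$ is included in a remainder, and that each $\varphi\in K\setminus M$ is omitted by a remainder including $M$. Having two remainders is analytic, while $\sim$ and having the same remainders are $\bP^1_1$.

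Each of (a), (b), (c) and the upper bound property is therefore obtained by universal quantification over sets from a Boolean combination of analytic relations. So $\Adq$, $\Ubp$ and every $\Adq(U)$ are $\bP^1_2$.
\end{proof}

\begin{proof}[Proof for Theorem \ref{T:tri}:]
Part 1 follows from Observation \ref{O:crit} and the upper bound property for clopen regions. Part 3 was shown in the preceding proof.

For part 2, let $U=\Omega\setminus\{a\}$ and let $K$ be consistent. If $K$ is compatible with $U$, it has the upper bound property for $U$. Otherwise $a$ is a model of $K$, so $U\cap[\neg\varphi]=[\neg\varphi]$ is clopen for each $\varphi\in K$, and Observation \ref{O:pos}(2) applies. In both cases (b) holds. Condition (c) is trivial for a single region. So $K\in\Adq(U)$ iff $K$ has a remainder for $U$, which is an analytic condition.

Let $Q\subseteq2^\omega$ be analytic. Apply Lemma \ref{L:restart}(3) to $P=Q\times2^\omega$, and identify $Y$ with $U$. By Observations \ref{O:lay}(2) and \ref{O:pad}, there is a continuous map $x\mapsto K_x$ such that $K_x$ realizes $<_x$. Each $K_x$ is consistent. By Lemma \ref{L:restart}(1), it has a remainder for $U$ iff $x\in Q$.
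\end{proof}

\begin{proof}[Proof for Theorem \ref{T:snd}:]
\textit{1.} A set $X\subseteq K$ is in $K\angle n(A)$ iff it is consistent with some $\varphi\in A$ and, for each $\chi\in K\setminus X$, no element of $A$ is consistent with $X\cup\{\chi\}$. Hence $K\angle n(A)=\emptyset$ iff $\Gamma_K(\Lg\setminus A)$ is disjoint from $A$, that is, iff $\Lg\setminus A$ is $\Gamma_K$-closed. The region of the revision input $A$ is non-empty iff $A$ has a consistent element. By Observation \ref{O:crit}, $K\notin\Snd$ iff some $\Gamma_K$-closed set omits a consistent sentence. This holds iff $I_K$ omits one.

\medskip
\noindent\textit{2. Upper bound.} The relation $\varphi\in\Gamma_K(S)$ is analytic in $(\varphi,K,S)$. Number the sentences by the positive integers. Let $\Phi_K(S)$ be $\Gamma_K(S\setminus\{0\})$, with $0$ added iff $K$ is consistent and $S$ contains all consistent sentences. By part 1, this operator shows that $\Snd$ is $\bS^1_1$-inductive.

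\textit{Lower bound.} Let $Q$ be $\bS^1_1$-inductive, with operators $\Phi_x$. Redefine $\Phi_x(S)$ to be $\omega$ whenever $0\in S$. The operators remain monotone and analytic, and now
\[x\in Q\iff\omega\text{ is the only $\Phi_x$-closed set}.\]
For each $m$, apply (\ref{NF}) to $\{(x,S)\mid m\in\Phi_x(S)\}$ to obtain a set $R_m$. Let $f_x(m,S,z)\le\infty$ be the number of $i$ with $(x\rs i,S\rs i,z\rs i)\in R_m$. Thus $m\in\Phi_x(S)$ iff $f_x(m,S,z)=\infty$ for some $z$.

Let $\ell:\omega\to\omega$ take each value infinitely often, and call $\ell(k)$ the \textit{label} of the points of level $k$. Let $C=2^\omega$. The point $t_k=(k,0^\omega)$ is called a \textit{hub}. Every other point can be written uniquely as $(k,0^j1(S\oplus z))$, where $\oplus$ interleaves two sequences. Put $u<_xv$ iff $v$ is a hub $t_{k'}$, the level $k$ of $u$ is less than $k'$, and one of the following holds:
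\begin{enumerate}
\item[(i)] $u=t_k$ and $\ell(k')=\ell(k)$;
\item[(ii)] $u=(k,0^j1(S\oplus z))$, $j<k'$ and $\ell(k')\in S$;
\item[(iii)] $u=(k,0^j1(S\oplus z))$, $j<k'$, $\ell(k')=\ell(k)$ and $f_x(\ell(k),S,z)\le k'$.
\end{enumerate}
For fixed $k$ and $k'$, these conditions define a finite union of closed sets of pairs $(x,u)$. Only later hubs with the same label lie strictly above a hub, and each condition is preserved when $k'$ is increased without changing $\ell(k')$. So $(<_x)$ is a closed family of layered orders.

Identify $Y$ with an open subset of $\Omega$, and choose $K_x$ realizing $<_x$ continuously in $x$. Then $K_x\notin\Snd$ iff some non-empty open $W\subseteq Y$ has no maximal point. We show that this holds iff some $I\neq\omega$ is $\Phi_x$-closed.

Suppose that $I\neq\omega$ is $\Phi_x$-closed. Let $W$ be the union of the levels whose labels are not in $I$. No hub is maximal in $W$, by (i). Let $u=(k,0^j1(S\oplus z))\in W$ and $m=\ell(k)$. If $f_x(m,S,z)$ is finite, then $u$ lies below a hub in $W$, by (iii). Otherwise $m\in\Phi_x(S)\setminus I$. Then $S\not\subseteq I$ by monotonicity, and $u$ lies below a hub in $W$, by (ii). So $W$ has no maximal point.

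Conversely, let $W\subseteq Y$ be non-empty and open, without maximal points. Let $I$ be the set of $m$ such that $W$ contains no hub with label $m$. Only hubs lie strictly above other points, so $W$ contains a hub and $I\neq\omega$. Let $m\in\Phi_x(I)$, and choose $z$ with $f_x(m,I,z)=\infty$. Suppose that $W$ contains a hub $t_k$ with label $m$. Then it contains $u=(k,0^j1(I\oplus z))$ for some $j$. Only (ii) can apply to $u$, so every point strictly above $u$ is a hub with label in $I$. No such hub is in $W$, so $u$ is maximal in $W$, a contradiction. Hence $m\in I$, and $I$ is $\Phi_x$-closed.

Thus $K_x\in\Snd$ iff $x\in Q$.
\end{proof}

\begin{proof}[Proof for Theorem \ref{T:hyp}:]
Let $T$ be a computable tree on $\omega$ with an infinite branch but no hyperarithmetical one. Let $R$ consist of the pairs $(s,t)$ with $t=0^{a_0}1\cdots0^{a_m}1$ for some $(a_0,\ldots,a_m)\in T$. In the restart order of $R$, every $G_y$ is the non-empty set of codes of branches of $T$.

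Both inputs in the theorem have the region $\Omega\setminus\{0^\omega\}$. Identify it with $Y$ by sending $(k,y,\xi)$ to $0^k1(y\oplus\xi^\circ)$, where $\xi^\circ$ arises by replacing $0,1,\#$ by $00,01,1$ respectively. This homeomorphism is computable in both directions.

Since $R$ is decidable, the complement of $<$ is a computably enumerable union of basic open sets. A compact open $D\subseteq Y'=Y_0\cup\cdots\cup Y_k$ is in $\mb{D}$ iff this union covers $(Y'\setminus D)\times D$. By compactness, that is detected at a finite stage. So $\mb{D}$ is computably enumerable, and by Observation \ref{O:pad} the order is realized by a decidable base $K$. By Lemma \ref{L:restart}(2), $K\in\Ubp$.

Let $B$ be a value of $K*A$ or $K\div A$ that satisfies the three stated postulates. Then $M=K\cap B$ is admissible for $Y$ and is computable from $B$. By Observation \ref{O:crit}, $M=\bigcap_{v\in Z}K_v$ for some non-empty set $Z$ of maximal points of $Y$. Let $k$ be the least level of a point of $Z$.

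A \textit{cylinder of length $n$} is a set of all $(k,y,\xi)$ with prescribed $y\rs n$ and $\xi\rs n$. For a cylinder $N$, the set $D=Y_0\cup\cdots\cup Y_{k-1}\cup N$ is in $\mb{D}$, so a search finds a sentence $\delta\in K$ with $[\neg\delta]=D$. By the choice of $k$,
\[\delta\notin M\iff D\cap Z\neq\emptyset\iff N\cap Z\neq\emptyset.\]
Hence we can decide from $M$ which cylinders meet $Z$.

Every point of $Z$ has infinitely many hits, by Lemma \ref{L:restart}(1). So, using $M$, we can successively find cylinders $N_0\supseteq N_1\supseteq\cdots$ that meet $Z$, where $N_j$ has length at least $j$ and its prescribed symbols already exhibit $j$ hits. Their common point $v$ is computable from $M$, and $h(v)=\infty$. By Lemma \ref{L:restart}(1), the tail of $v$ codes a branch of $T$. So $B$ computes a branch of $T$. Everything computable from a hyperarithmetical set is hyperarithmetical, and therefore $B$ is not.
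\end{proof}

\begin{thebibliography}{99}

\bibitem[Alchourr\'on et~al.(1985)]{AGM85}
Alchourr\'on, C.~E., G\"ardenfors, P., and Makinson, D. (1985). On the logic of theory change: Partial meet contraction and revision functions. \textit{Journal of Symbolic Logic}, 50:510--530.

\bibitem[Alchourr\'on and Makinson(1981)]{AM81}
Alchourr\'on, C.~E. and Makinson, D. (1981). Hierarchies of regulations and their logic. In Hilpinen, R., editor, \textit{New Studies in Deontic Logic}, pages 125--148. Reidel.

\bibitem[Craig(1953)]{C53}
Craig, W. (1953). On axiomatizability within a system. \textit{Journal of Symbolic Logic}, 18:30--32.

\bibitem[Dzhafarov and Mummert(2012)]{DM12}
Dzhafarov, D.~D. and Mummert, C. (2012). Reverse mathematics and properties of finite character. \textit{Annals of Pure and Applied Logic}, 163:1243--1251.

\bibitem[Fuhrmann(1988)]{F88}
Fuhrmann, A. (1988). \textit{Relevant Logics, Modal Logics and Theory Change}. PhD thesis, Australian National University.

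\bibitem[Fuhrmann and Hansson(1994)]{FH94}
Fuhrmann, A. and Hansson, S.~O. (1994). A survey of multiple contractions. \textit{Journal of Logic, Language and Information}, 3:39--75.

\bibitem[Grimaldi et~al.(2026a)]{GMR26}
Grimaldi, D., Martinez, M.~V., and Rodriguez, R.~O. (2026a). An abstract worlds semantic framework for belief change operators. arXiv:2606.02163.

\bibitem[Grimaldi et~al.(2026b)]{GRR26}
Grimaldi, D., Riera, L., and Rodriguez, R.~O. (2026b). Understanding Zhang's partial expansion. \textit{CEUR Workshop Proceedings}, volume 4239.

\bibitem[Grove(1988)]{G88}
Grove, A. (1988). Two modellings for theory change. \textit{Journal of Philosophical Logic}, 17:157--170.

\bibitem[Kechris(1995)]{K95}
Kechris, A.~S. (1995). \textit{Classical Descriptive Set Theory}. Springer.

\bibitem[Klumpp and Ribeiro(2024)]{KR24}
Klumpp, D. and Ribeiro, J.~S. (2024). Effective AGM belief contraction: A journey beyond the finitary realm. arXiv:2409.09171.

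\bibitem[Moschovakis(2009)]{M09}
Moschovakis, Y.~N. (2009). \textit{Descriptive Set Theory}. American Mathematical Society, second edition.

\bibitem[Priestley(1970)]{P70}
Priestley, H.~A. (1970). Representation of distributive lattices by means of ordered Stone spaces. \textit{Bulletin of the London Mathematical Society}, 2:186--190.

\bibitem[Resina(2021)]{R21}
Resina, F. M.~X. (2021). \textit{Studies on Non-Prioritized Multiple Belief Revision}. PhD thesis, University of S\~ao Paulo.

\bibitem[Sacks(1990)]{S90}
Sacks, G.~E. (1990). \textit{Higher Recursion Theory}. Springer.

\bibitem[Saint~Raymond(2006)]{SR06}
Saint~Raymond, J. (2006). Quasi-bounded trees and analytic inductions. \textit{Fundamenta Mathematicae}, 191:175--185.

\bibitem[Zhang(2018)]{Z18}
Zhang, L. (2018). Choice revision on belief bases. arXiv:1805.01325.

\bibitem[Zhang(2019)]{Z19}
Zhang, L. (2019). Choice revision. \textit{Journal of Logic, Language and Information}, 28:577--599.

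\end{thebibliography}

\end{document}
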